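\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Learning multi-ridge functions from noisy queries]{Learning multi-ridge functions from noisy point queries at the minimax rate}
\author{Claude}
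\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the uniform approximation of a function $f(x)=g(Ax)$ on the unit ball of $\R^d$ from noisy point queries, when both the $k\times d$ matrix $A$ and the link $g$ are unknown. Tyagi and Cevher gave a tractable scheme for exact queries, provided that $g\in\mathcal C^2$ and that the second moment matrix of $\nabla f$ has $k$ eigenvalues of size at least $\alpha$. Under these hypotheses we determine the number of queries needed for error $\delta$ in Gaussian noise of variance $\sigma^2$. For fixed $k$, for $d\gtrsim\log(1/\alpha)$ and for $\sigma\ge\max\{\delta,d^{-1/2}\}$, it is
\[
\sigma^2\Big(\frac{d^2}{\delta^2}+\frac{d^2}{\alpha\sqrt\delta}+\frac{d}{\alpha^2}+\frac1{\delta^{2+k/2}}\Big)
\]
up to logarithmic factors. The upper bound is attained in polynomial time, and the lower bound applies to all adaptive randomized schemes. We obtain the corresponding rate for every H\"older exponent $s>1$. We also show that schemes which estimate the row space of $A$ from non-adaptive queries need at least of order $\sigma^2d^2/(\alpha\delta^2)$ of them.
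\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\noindent A function of many variables is often accessible only through an experiment or a simulation, which returns an inexact value at a point of our choice. The basic question is how many such values are needed to approximate the function everywhere on its domain. Under smoothness assumptions alone the answer is exponential in the dimension $d$, even without noise \cite{NW}.

A standard structural assumption is that the function depends on a few linear combinations of its variables:
\begin{equation}\label{eq:model}
f(x)=g(Ax),\qquad A\in\R^{k\times d},\quad k\ll d.
\end{equation}
These are the \emph{multi-ridge functions} of approximation theory and the multi-index models of statistics. The model \eqref{eq:model} is still intractable on the Euclidean ball, since $f$ may vanish outside a small cap \cite{FSV,MUV}. Fornasier, Schnass and Vyb\'iral \cite{FSV} excluded this by asking that the second moment matrix of $\nabla f$ on the sphere have $k$ eigenvalues of size at least $\alpha$. We determine, up to logarithmic factors, the information complexity of the resulting class in the presence of noise.

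\medskip
\paragraph{\bf Previous work.} The approximation literature deals mostly with exact queries. The schemes of \cite{CDDKP,FSV} assume that $A$ has compressible rows. Tyagi and Cevher \cite[Theorem 2]{TC} removed this assumption by means of low-rank matrix recovery. For fixed $k$ and $g\in\mathcal C^2$, they estimate the row space of $A$ from $O(d/\alpha+1/\alpha^2)$ exact values and then sample $f$ on the estimated subspace. Coordinate differences reduce the first count to $O(d/\alpha)$; see \cite[Section 2]{FVD}, where this is done for sums of ridge functions. Tyagi and Cevher observe that their scheme is sensitive to noise. They leave open minimax lower bounds and links of smoothness below two.

Noise was treated by repeating the queries of that scheme in \cite{DKC,TSG}. For uniform error $\delta$ and noise variance $\sigma^2$, the subspace bound of \cite{TSG} translates into a count of order $\sigma^2d^2(d+\alpha^{-1})^2(\alpha\delta)^{-4}$. For $k=1$, noisy recovery is also studied in \cite{KV} by compressed sensing, and in \cite{ZMR} for analytic links and very small errors.

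In statistics and learning theory, Diakonikolas et al.\ \cite{DKKTZ} learn multi-index models from queries, with Gaussian $L_2$ error and polynomial dependence on $d$. Sharp dependence on $d$ has been obtained for $k=1$ and a \emph{known} link: by Lattimore and Hao \cite{LH} for the quadratic link, and by Rajaraman et al.\ \cite{RHJR} for many links that are monotone, or even and monotone on $[0,1]$. The latter work splits the cost into a burn-in term and a parametric term, and our rate has a similar structure. We are not aware of matching bounds for the class considered in \cite{TC}, even for $k=1$.

\medskip
\paragraph{\bf Our contributions.} First, we strengthen the main approximation theorem of \cite{TC}. Theorem \ref{thm:main} allows centered noise of any finite variance and links of any H\"older smoothness $s>1$. For $s=2$, constant noise and the typical scaling $\alpha\asymp1/d$, the cost of handling the unknown matrix drops from $d^8/\delta^4$ to $d^3/\sqrt\delta+d^2/\delta^2$, up to logarithms. The gain comes in part from not estimating $A$ to accuracy $\delta$. We find its row space coarsely, learn the link, and then correct the estimate of $A$ only in directions in which the link is seen to vary.

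Second, we prove a matching lower bound for all adaptive randomized schemes (Theorem \ref{thm:lower}). One term of the rate is caused by the boundary of the ball. Consequently, permission to query slightly outside the ball can change the complexity by a power of $\delta$. We also show that the noisy problem is intractable at $s=1$.

Third, we show that the architecture of \cite{FSV,TC,TSG,FVD} cannot reach this rate in general. If the subspace is estimated from non-adaptive queries, then at least of order $\sigma^2d^2/(\alpha\delta^2)$ of them are needed, whichever recovery algorithm is used (Proposition \ref{prop:nonadaptive}).

Several of our tools are borrowed. Spherical gradient estimates and the median device go back to \cite{NY}; see also \cite{FKM}. Smoothed gradients are used to find index spaces in \cite{DKKTZ,YXKH}. Stretching the smoothing kernel orthogonally to the current subspace is the idea of Hristache et al.\ \cite{HJPS}. Our analysis of greedy selection follows \cite{BCDDPW}, and our termination proof is a variant of the determinant--trace argument for linear bandits \cite{APS}. The lower bounds combine the hidden caps of \cite{FSV} with standard information inequalities, in the spirit of \cite{RHJR}.

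\medskip
\paragraph{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $B_n(r)$ for the closed centered ball of radius $r$ in $\R^n$, and $B_n=B_n(1)$. The operator and Frobenius norms are $\norm\cdot$ and $\norm\cdot_F$. The orthogonal projection onto a subspace $U$ is $P_U$, and $\osc_XG=\sup_XG-\inf_XG$. The vectors $\zeta$ and $\zeta'$ are uniform on the unit sphere and on the unit ball, in a dimension given by the context. Positive constants $c,C$ depend only on $k$ and $s$ and may change from line to line.

\section{Setup and Assumptions}\label{sec:setup}

\paragraph{\bf Problem statement.} Let $0\le\beps\le1$, and let $f(x)=g(Ax)$ on $B_d(1+\beps)$, with $AA^T=I_k$. The row space of $A$ is denoted by $V$. A query at $x\in B_d(1+\beps)$ returns $f(x)+Z$. The noise variables of different queries are independent and identically distributed, with mean zero and variance at most $\sigma^2$. A scheme may use randomness and earlier answers to choose its queries. Its error $\norm{f-\wh f}_\infty$ is measured on $B_d$. The case $\beps=0$ is allowed.

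\medskip
\paragraph{\bf Assumptions.} Fix $s>1$ and put $m=\lceil s\rceil$. Let $\norm g_s$ be the maximum of $\sup|\nabla^jg|$, $0\le j<m$, and of the $(s-m+1)$-H\"older constant of $\nabla^{m-1}g$, all taken on $B_k(1+\beps)$. We assume $\norm g_s\le1$. After division by a constant, the $\mathcal C^2$ links of \cite{TC} satisfy this with $s=2$. With the weights $w_j=(-1)^{j-1}\binom mj$, the usual bounds on $m$-th differences read
\begin{equation}\label{eq:diff}
\Big|g(y)-\sum_{j=1}^mw_jg(y+jh)\Big|\le|h|^s,\qquad
\Big|\nabla g(y)-\sum_{j=1}^mw_j\nabla g(y+jh)\Big|\le2|h|^{s-1}.
\end{equation}

\medskip
\paragraph{\bf Conditioning.} As in \cite{FSV,TC}, we assume for some $0<\alpha\le1$ that the $k$-th singular value of $H^f=\E[\nabla f(\zeta)\nabla f(\zeta)^T]$ is at least $\alpha$. Equivalently,
\begin{equation}\label{eq:alpha}
\E\ip{\nabla f(\zeta)}e^2\ge\alpha\qquad\text{for all unit vectors }e\in V.
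\end{equation}
We denote the class of all such $f$ by $\cF$. The parameters $k,s,\alpha,\beps,\sigma$ are known to the scheme.

We use two classical facts about the sphere. The vector $A\zeta$ has density proportional to $(1-|y|^2)^{(d-k-2)/2}$ on $B_k$ (see \cite{FSV}). Moreover, by \cite[Lemma 2.2]{Ball},
\begin{equation}\label{eq:cap}
\Prob(\zeta_1\ge t)\le e^{-dt^2/2},\qquad t\ge0.
\end{equation}

\section{Oracle-based Adaptive Learning of Multi-Ridge Functions}\label{sec:scheme}

Fix an accuracy $\delta\in(0,1)$ and a failure probability $p\in(0,1)$, and set
\begin{equation}\label{eq:par}
L=\log\frac e{\alpha\delta p},\quad
\lambda_0=\frac{\delta^{1/s}}{2m},\quad
\lambda=\frac{\beps+\lambda_0}{1+\beps},\quad
\theta=\min\Big\{\frac{\sqrt\lambda}{1000},\ \delta+\sigma\sqrt d\Big\}.
\end{equation}
Note that $\theta\ge c\delta$. Below, $c_1,\dots,c_5$ are small constants and $C_1,C_2$ are large constants, which are fixed in the proofs.

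\subsection{Observation model}
We obtain information about $A$ from averaged gradients. An average of gradients of $f$ lies exactly in $V$, however large the averaging region is. We can therefore take long steps, which limits the amplification of noise. The next lemma is standard, and its proof is recalled in Appendix \ref{ap:probe}.

\begin{lemma}\label{lem:probe}
Let $\phi\in\mathcal C^1(B_n)$, and let $Y$ be a random variable with $\E[Y\mid\zeta]=\phi(\zeta)-\phi(0)$ and $\E Y^2\le b^2$. Let $\tau>0$ and $0<p'<1/2$. From $C(1+n^2b^2/\tau^2)\log(1/p')$ independent copies of $(\zeta,Y)$ one can compute a vector that is within $\tau$ of $\E\nabla\phi(\zeta')$ with probability at least $1-p'$.
\end{lemma}

\subsection{Coarse recovery of $A$}\label{sec:coarse}
For a $k$-dimensional subspace $U$, let
\[
\gap(U)=\norm{P_{U^\perp}P_V}=\norm{P_{V^\perp}P_U}
\]
be the sine of its largest principal angle with $V$. One \emph{round} starts from $U$ and a number $\vartheta\le1$ with $\gap(U)\le\vartheta$, and aims to halve this bound. Put
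\[
S=\vartheta P_U+P_{U^\perp},\qquad r=1-\frac{c_1}L,\qquad
\eta=c_2\min\Big\{\frac1L,\ \frac{\sqrt d\,\alpha^{1/(2s-2)}}\vartheta\Big\}.
\]
Condition \eqref{eq:alpha} may be due to small gradients on a large set or to large gradients on a small set. We therefore use all the \emph{levels} $\gamma=2^i\sqrt\alpha/4\le1$, $i=0,1,\dots$. For each level, draw $\lceil C_1L^2\gamma^2/\alpha\rceil$ independent uniform centers $\xi\in r\Sph^{d-1}$. For each center, apply Lemma \ref{lem:probe} with
\begin{equation}\label{eq:phi1}
\phi(z)=\sum_{j=1}^m\frac{w_j}jf(\xi+j\eta Sz),\qquad
\tau=c_3\gamma\eta\vartheta,\qquad b^2=C\Big(\frac{\eta^2\vartheta^2}d+\sigma^2\Big).
\end{equation}
Here $Y$ is $\phi(\zeta)-\phi(0)$ computed from $m+1$ noisy values. If $\wh v$ is the estimate, record $q=(\gamma\eta)^{-1}S^{-1}\wh v$. Let $\cQ$ be the set of vectors recorded in this round. Choose $q_1,\dots,q_k\in\cQ$ successively, each as far as possible from the span of its predecessors. The round returns $U'=\spn\{q_1,\dots,q_k\}$.

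\subsection{Sampling guided by the link}\label{sec:fine}
Suppose now that $\gap(U)\le\theta$. Use orthonormal coordinates $x=(u,z)\in\R^k\times\R^{d-k}$ adapted to $U\oplus U^\perp$, and write $A=(A_1,A_2)$ accordingly. Since $\norm{A_2}\le\theta$ and $A_1A_1^T=I-A_2A_2^T$, the matrix $M=A_1^{-1}A_2$ exists and $\norm M\le2\theta$. Define $f_0(x)=f((1+\beps)x)$ on $B_d$ and $G(u)=f_0(u,0)$ on $B_k$. Then $G$ is $2$-Lipschitz, it can be queried directly, and
\begin{equation}\label{eq:graph}
f_0(u,z)=G(u+Mz)\qquad\text{if }(u,z)\in B_d\text{ and }u+Mz\in B_k.
\end{equation}
The remaining parameters are
\begin{gather*}
\delta_1=2^{-m-2}\delta,\qquad n_0=\lceil\log_2(8/\delta_1)\rceil,\qquad K=160n_0,\qquad J=\lceil C_2L\rceil,\\
\kappa=\frac1{3\sqrt J},\qquad \varepsilon=\frac{\kappa\delta_1}{4K},\qquad \beta=\frac{c_4\kappa}K.
\end{gather*}
By piecewise polynomial interpolation on a grid we first compute $\wh G$ with
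\begin{equation}\label{eq:link}
|\wh G-G|\le c_5\varepsilon\qquad\text{on }B_k(1-\lambda/20).
\end{equation}

We then maintain an estimate $\wh M$ and an invertible $k\times k$ matrix $T$, starting from $\wh M=0$ and $T=4\theta I$. They will satisfy
\begin{equation}\label{eq:inv}
\norm T\le4\theta,\qquad\norm F\le1,\qquad\text{where }F=T^{-1}(M-\wh M).
\end{equation}
Thus the error in the argument of $G$ lies in the known ellipsoid $TB_k$. To test whether $G$ varies along this ellipsoid, fix a smooth probability density $\psi$ on $\R^k$ supported in $B_k$, and put
\begin{equation}\label{eq:D}
D(y,t)=-\int G(y+tT\xi)\nabla\psi(\xi)\,d\xi=tT^T\!\int\nabla G(y+tT\xi)\psi(\xi)\,d\xi
\end{equation}
and $\omega(y,t)=\osc_{y+2tTB_k}G$. A \emph{candidate} is a pair $(y,t)$ such that $y\in c_5\varepsilon\mathbb Z^k$, the number $t\in[8^{-n_0}\sqrt\lambda,1]$ is an integer power of two, and
\[
1-|y|\ge\max\{\lambda,t^2\}/10.
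\]
For each candidate we compute from $\wh G$, with no further queries, approximations $\wh D$ and $\wh\omega$ of $D(y,t)$ and $\omega(y,t)$ with errors at most $\varepsilon$. The candidate is a \emph{witness} if
\begin{equation}\label{eq:witness}
|\wh D|\ge\max\{\delta_1,\wh\omega\}/K.
\end{equation}

Given a witness, draw $\xi\sim\psi$ and $\zeta\in\Sph^{d-k-1}$ independently, and set $z=\beta t\zeta$. Let $Y$ be the noisy value of
\begin{equation}\label{eq:Y2}
f_0(y+tT\xi-\wh Mz,\ z)-f_0(y+tT\xi,\ 0).
\end{equation}
Apply Lemma \ref{lem:probe} to $(\zeta,Y)$ with $\tau=\kappa\beta\delta_1/(2K)$ and $b^2=C(\theta^2/d+\sigma^2)$, and call the result $\wh v$. With $e=\wh D/|\wh D|$ and $\wh w=\wh v/(\beta|\wh D|)$, the \emph{update} is
\begin{equation}\label{eq:update}
\wh M'=\wh M+Te\wh w^T,\qquad T'=T\big(I-\tfrac12ee^T\big).
\end{equation}

\subsection{The learning scheme}
Algorithm \ref{alg} collects these steps. If a prescribed query falls outside the domain, or a step is undefined, it stops and returns $0$. We will see that this can happen only after one of its random estimates has failed.

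\begin{algorithm}[ht]
\caption{Estimating $f(x)=g(Ax)$ from noisy queries}\label{alg}
\begin{algorithmic}[1]
\State Start from any $U$ and $\vartheta=1$. While $\vartheta>\theta$, run a round of Section \ref{sec:coarse} and replace $(U,\vartheta)$ by $(U',\vartheta/2)$.
\State Compute $\wh G$ from queries on $U$.
\State Set $\wh M=0$ and $T=4\theta I$. While a witness exists, and at most $J$ times, perform the update \eqref{eq:update}.
\State Return $\wh f(x)=\wh g(\wh Ax)$, where $\wh A=(1+\beps)^{-1}(I,\wh M)$ and $\wh g(y)=\sum_{j=1}^mw_j\wh G((1-j\lambda_0)y)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Oracle-based Adaptive Learning}\label{sec:analysis}

Throughout this section we assume that $f\in\cF$ and
\begin{equation}\label{eq:dim}
d\ge8k\log(4k/\alpha).
\end{equation}
This excludes only values of $\alpha$ that are exponentially small in $d$. For those values the query count of \cite{TC} is itself exponential.

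\subsection{Approximation of $A$}
The following guarantee for Step 1 is proved in Appendix \ref{ap:coarse}. Because of the matrix $S$, its last term does not involve $\theta$.

\begin{prop}\label{prop:coarse}
With probability at least $1-p/2$, Step 1 returns a subspace with $\gap(U)\le\theta$. The number of queries is at most
\[
CL^7\Big(\frac d\alpha+\frac{\sigma^2d^2}{\alpha\theta^2}+\frac{\sigma^2d}{\alpha^{s/(s-1)}}\Big).
\]
\end{prop}

\subsection{Correction of the estimate}
For $s=2$, $\beps=0$ and constant noise, $\theta$ is of order $\delta^{1/4}$. Projecting onto $U$ may thus cause an error much larger than $\delta$. Step 3 must remove this error while knowing $G$ only to an accuracy of about $\delta$. The next lemma, proved in Appendix \ref{ap:slope}, explains why this is possible. Any appreciable oscillation produces, at some place and scale, a smoothed slope that is comparable to the local oscillation up to a logarithm.

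\begin{lemma}\label{lem:slope}
Let $\Gamma$ be $1$-Lipschitz on $B_k(2)$, with $\osc_{B_k}\Gamma\ge\delta_1$. There are a power of two $t\in[8^{-n_0},1]$ and a point $y$ with $y+2tB_k\subset B_k(2)$ such that
\[
\Big|\int\Gamma(y+t\xi)\nabla\psi(\xi)\,d\xi\Big|\ge\frac2K\max\big\{\delta_1,\ \osc_{y+2tB_k}\Gamma\big\}.
\]
\end{lemma}

The absence of witnesses therefore certifies the current estimate. On the other hand, every update halves the volume of $TB_k$, and this can happen only $O(L)$ times. We obtain the following bound, proved in Appendix \ref{ap:fine}, in which $\alpha$ enters only through $L$.

\begin{prop}\label{prop:fine}
Suppose that $\gap(U)\le\theta$. With probability at least $1-p/2$, Steps 2 and 3 return $\wh G$ and $\wh M$ such that
\[
|f_0(u,z)-\wh G(u+\wh Mz)|\le2\delta_1\qquad\text{for all }(u,z)\in B_d(1-\lambda).
\]
They use at most $CL^{2k+6}\big(d+\delta^{-k/s}+\sigma^2d^2\delta^{-2}+\sigma^2\delta^{-2-k/s}\big)$ queries.
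\end{prop}

\subsection{Approximation of $f$}
Step 4 extends the approximation to the boundary by extrapolation. To state the result, define
\begin{equation}\label{eq:rate}
\cR=\frac{d^2}{\delta^2}+\frac{d^2}{\alpha(\beps+\delta^{1/s})}+\frac d{\alpha^{s/(s-1)}}+\frac1{\delta^{2+k/s}}.
\end{equation}

\begin{theorem}[Main approximation theorem]\label{thm:main}
Fix $k\ge1$ and $s>1$. Let $\sigma\ge0$, $\beps\in[0,1]$ and $\delta,p\in(0,1)$, and assume \eqref{eq:dim}. For every $f\in\cF$, Algorithm \ref{alg} makes at most
\[
C\log^{2k+6}\Big(\frac e{\alpha\delta p}\Big)\Big(\frac d\alpha+\delta^{-k/s}+\sigma^2\cR\Big)
\]
queries, and its output satisfies $\norm{f-\wh f}_\infty\le\delta$ with probability at least $1-p$. The number of arithmetic operations is polynomial in $d$, $1/\alpha$, $1/\delta$, $\sigma$ and $\log(1/p)$.
\end{theorem}

The proof is in Appendix \ref{ap:main}.

\begin{remark}
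(i) The count includes the queries spent on the link. In \cite[Theorem 2]{TC} the estimated link is defined through exact values of $f$, and sampling it is a separate cost.

(ii) For $\sigma=0$ the bound is $d/\alpha+\delta^{-k/s}$ up to logarithms. It has no term $\alpha^{-2}$, and it agrees with what coordinate differences give \cite{FVD}. We make no optimality claim for exact queries.

(iii) To obtain error $\delta$ on the whole of $B_d(1+\beps)$, run the algorithm with $\lambda=\lambda_0$. The same proof gives the bound with $\beps$ replaced by $0$ in \eqref{eq:rate}.
\end{remark}

\section{Information Complexity of Learning from Noisy Queries}\label{sec:complexity}

In this section the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$. A scheme is \emph{successful} if, for every $f\in\cF$, its error is at most $\delta$ with probability at least $2/3$. Let $N^*$ be the smallest $N$ for which some successful scheme makes at most $N$ queries.

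We first record the possible range of $\alpha$. Put $\alpha_{\max}=1$ for $k=1$, and $\alpha_{\max}=d^{-\min\{1,s-1\}}$ for $k\ge2$. If $k\ge2$, choosing $e\perp\nabla f(0)$ in \eqref{eq:alpha} gives
\[
\alpha\le\E|\nabla g(A\zeta)-\nabla g(0)|^2\le C\alpha_{\max}.
\]
Hence $\cF$ is empty unless $\alpha\le C\alpha_{\max}$.

\subsection{Arbitrary schemes}

\begin{theorem}\label{thm:lower}
Suppose that $\delta\le c$, $\beps\le c$, $\alpha\le c\,\alpha_{\max}$ and $d\ge C\log(2/\alpha)$, for suitable constants $c$ and $C$. Then $N^*\ge c\,\sigma^2\cR$.
\end{theorem}

Appendix \ref{ap:lower} treats the four terms separately. The first and last are the familiar costs of learning a linear function and a $k$-variate H\"older function. For the second, we hide a bump of width $\delta^{1/s}$ at the pole of a linear function of slope about $\sqrt\alpha$. The bump is invisible until the pole is known to within an angle of about $(\beps+\delta^{1/s})^{1/2}$. For the third, we use a rapidly oscillating link of very small amplitude. Some condition relating $d$ and $\alpha$ is necessary, since sampling on a $d$-dimensional grid has a cost independent of $\alpha$.

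If $\sigma\ge\max\{\delta,d^{-1/2}\}$, then $d/\alpha+\delta^{-k/s}\le2\sigma^2\cR$. The two theorems then match.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:lower}, if $\sigma\ge\max\{\delta,d^{-1/2}\}$, then
\[
c\,\sigma^2\cR\le N^*\le C\sigma^2\cR\,\log^{2k+6}\frac1{\alpha\delta}.
\]
\end{corollary}

\begin{remark}\label{rem:s1}
The assumption $s>1$ cannot be dropped. Let $k=1$, and allow all $\mathcal C^1$ links with $|g|,|g'|\le1$ that satisfy \eqref{eq:alpha}. For small constants $\alpha$ and $\delta$, every successful scheme then needs at least $c\,\sigma^2e^{d/128}$ queries. This is shown at the end of Appendix \ref{ap:lower}.
\end{remark}

\subsection{Schemes with a non-adaptive subspace estimate}
Call a scheme \emph{subspace-first} if it returns $\wh g(\wh Ax)$, where $\wh A\in\R^{k\times d}$ is computed from $N$ queries whose locations are chosen before any answer is seen. The locations may be random, and any number of further queries may be spent on $\wh g$. The scheme of \cite{TC} is of this type, with or without repeated queries. The following is proved in Appendix \ref{ap:nonadaptive}.

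\begin{prop}\label{prop:nonadaptive}
Assume the hypotheses of Theorem \ref{thm:lower} and $d\ge C\log(2/(\alpha\delta))$. Every successful subspace-first scheme has $N\ge c\,\sigma^2d^2/(\alpha\delta^2)$.
\end{prop}

Table \ref{tab} compares the bounds for the scalings of $\alpha$ that arise in \cite[Section 5]{TC}. The lower bounds refer to the whole class $\cF$ with the given $\alpha$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Order of $\alpha$ & Repetition \cite{TC,TSG} & Any subspace-first scheme & Corollary \ref{cor}\\
\hline
$1$ (for $k=1$) & $d^4\delta^{-4}$ & $\gtrsim d^2\delta^{-2}$ & $d^2\delta^{-2}$\\
$d^{-1}$ & $d^8\delta^{-4}$ & $\gtrsim d^3\delta^{-2}$ & $d^3\delta^{-1/2}+d^2\delta^{-2}$\\
$d^{-2}$ & $d^{14}\delta^{-4}$ & $\gtrsim d^4\delta^{-2}$ & $d^5+d^4\delta^{-1/2}+d^2\delta^{-2}$\\
\hline
\end{tabular}
\medskip
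\caption{Query counts for $s=2$, $\sigma=1$ and $\beps\le\sqrt\delta$. Logarithms and the cost $\delta^{-2-k/2}$ of the link are omitted.}\label{tab}
\end{table}

\section{Conclusions}
We have determined, up to logarithmic factors, the number of noisy queries needed to approximate a well-conditioned multi-ridge function uniformly, for every smoothness $s>1$. For the noise levels of Corollary \ref{cor}, this answers the question of \cite{TC} on minimax lower bounds. The optimal rate is attained by letting the estimated link direct the final queries about $A$.

The logarithmic gap remains, and our bounds need not match when $\sigma<\max\{\delta,d^{-1/2}\}$. We have also treated $k$ as a constant. The cost of the link is necessarily exponential in $k$, but it would be useful to make the other terms polynomial in $k$, as they are in \cite{TC}.

\appendix

\section{Proof of Lemma \ref{lem:probe}}\label{ap:probe}
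\begin{proof}
By the divergence theorem, $\E[nY\zeta]=\E\nabla\phi(\zeta')$. Also $\E|nY\zeta|^2\le n^2b^2$. By Chebyshev's inequality, the mean of $\lceil36n^2b^2/\tau^2\rceil$ copies of $nY\zeta$ is within $\tau/3$ of its expectation with probability at least $3/4$. Form $\lceil8\log(1/p')\rceil$ independent such means. By Hoeffding's inequality, more than half of them are that accurate with probability at least $1-p'$. In this event some mean is within $2\tau/3$ of more than half of the means, and any mean with this property has error at most $\tau$.
\end{proof}

The same argument estimates a single value of $f$ to accuracy $\tau$ from $C(1+\sigma^2/\tau^2)\log(1/p')$ queries.

\section{Proof of Proposition \ref{prop:coarse}}\label{ap:coarse}
\begin{proof}
There are at most $CL$ rounds, each with at most $CL$ levels. Consider a round in which $\gap(U)\le\vartheta$, and condition on the earlier rounds.

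\emph{Moving the centers inside the ball.} Let $R^2=(2k/d)\log(4k/\alpha)$, so that $R\le1/2$ by \eqref{eq:dim}. Applying \eqref{eq:cap} to each coordinate of $A\zeta$ gives $\Prob(|A\zeta|>R)\le\alpha/2$. Since $|\nabla f|\le1$, the event $|A\zeta|\le R$ contributes at least $\alpha/2$ to \eqref{eq:alpha}. For $|y|\le R$, the density of $rA\zeta$ divided by that of $A\zeta$ equals
\[
r^{-k}\Big(1-\frac{|y|^2(r^{-2}-1)}{1-|y|^2}\Big)^{(d-k-2)/2}\ge1-dR^2(r^{-2}-1)\ge\frac12.
\]
We used Bernoulli's inequality and $dR^2\le CL$, and took $c_1$ small. As $\nabla f(x)$ depends only on $Ax$, a uniform $\xi\in r\Sph^{d-1}$ satisfies $\E\ip{\nabla f(\xi)}e^2\ge\alpha/4$ for all unit $e\in V$.

\emph{Every direction is seen at some level.} Fix such an $e$, and let $X=|\ip{\nabla f(\xi)}e|\le1$. Then
\[
\frac\alpha4\le\E X^2\le\frac\alpha{16}+\sum_\gamma4\gamma^2\,\Prob(X\ge\gamma).
\]
So some level has $\Prob(X\ge\gamma)\ge c\alpha/(L\gamma^2)$. The probability that $X<\gamma$ at all centers of that level is at most $e^{-cC_1L}$. Take a union bound over a $(\sqrt\alpha/16)$-net of the unit sphere of $V$, of cardinality at most $e^{CL}$. If $C_1$ is large, the following holds apart from events whose probabilities sum to at most $p/4$ over all rounds. For each unit $e\in V$, there are a level $\gamma$ and a center $\xi$ of that level with
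\begin{equation}\label{eq:seen}
|\ip{\nabla f(\xi)}e|\ge3\gamma/4.
\end{equation}

\emph{The recorded vectors.} If $mc_2\le c_1$, all queries in \eqref{eq:phi1} lie in $B_d$. The matrix $AS$ has $k$ rows, and $\norm{AS}\le2\vartheta$. By \eqref{eq:cap},
\[
\E|AS\zeta'|^a\le\E|AS\zeta|^a\le C(\vartheta/\sqrt d)^a,\qquad a\in\{2,s-1\}.
\]
Since $g$ is $1$-Lipschitz, the value of $b^2$ in \eqref{eq:phi1} is valid. Moreover $\E\nabla\phi(\zeta')=\eta Sv$, where
\[
v=\E\sum_{j=1}^mw_j\nabla f(\xi+j\eta S\zeta')\in V.
\]
By \eqref{eq:diff}, for small $c_2$,
\begin{equation}\label{eq:bias}
|v-\nabla f(\xi)|\le C(\eta\vartheta/\sqrt d)^{s-1}\le\sqrt\alpha/32\le\gamma/8.
\end{equation}
Step 1 calls Lemma \ref{lem:probe} at most $CL^3/\alpha$ times. We can thus choose $p'$ with $\log(1/p')\le CL$ so that the failure probabilities sum to at most $p/4$. When a call succeeds,
\[
q=v/\gamma+(P_U+\vartheta P_{U^\perp})\varrho\qquad\text{with }|\varrho|\le c_3.
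\]
Take $c_3\le1/8$. Using $\norm{P_{V^\perp}P_U}\le\vartheta$, \eqref{eq:seen} and \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:Q}
\max_{q\in\cQ}\dist(q,V)\le2c_3\vartheta,\qquad
\max_{q\in\cQ}|\ip qe|\ge\frac12\quad\text{for all unit }e\in V.
\end{equation}

\emph{The greedy selection.} By \eqref{eq:Q}, the set $P_V\cQ$ spans $V$, so $\dim U'=k$. Let $q_{k+1}\in\cQ$ be farthest from $U'$, at distance $\Delta$. We claim that $\Delta\le Cc_3\vartheta$, and may assume $\Delta>0$. Let $(R_{ij})$ be the triangular factor in the QR decomposition of the matrix $(q_1,\dots,q_{k+1})$. The greedy rule gives $R_{ii}\ge\Delta$ and $|R_{ij}|\le R_{ii}$. Dividing each row by its diagonal entry leaves a unit triangular matrix with entries in $[-1,1]$, whose inverse has norm at most $C$. Thus the least singular value of $(q_1,\dots,q_{k+1})$ is at least $\Delta/C$. By \eqref{eq:Q}, this matrix is within $2\sqrt{k+1}\,c_3\vartheta$ of a matrix of rank at most $k$. The claim follows.

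By the second part of \eqref{eq:Q} and separation, the convex hull of $\pm P_V\cQ$ contains the centered ball of radius $1/2$ in $V$. Since the distance to $U'$ is a seminorm,
\[
\gap(U')\le2\max_{q\in\cQ}\dist(P_Vq,U')\le2(\Delta+2c_3\vartheta)\le\vartheta/2
\]
for small $c_3$. Induction over the rounds proves the first assertion.

\emph{The number of queries.} Since $\vartheta\ge\theta$, a call at level $\gamma$ costs at most
\[
\frac{CL}{\gamma^2}\Big(d+\frac{\sigma^2d^2}{\eta^2\vartheta^2}\Big)
\le\frac{CL^3}{\gamma^2}\Big(d+\frac{\sigma^2d^2}{\theta^2}+\frac{\sigma^2d}{\alpha^{1/(s-1)}}\Big).
\]
Multiply by the number of centers, which is at most $CL^2\gamma^2/\alpha$, and sum over levels and rounds.
\end{proof}

\section{Proof of Lemma \ref{lem:slope}}\label{ap:slope}
\begin{proof}
Write $n=n_0$ and $\Omega(r)=\osc_{B_k(r)}\Gamma$. We have $\Omega(2)\le4\le2^n\Omega(1)$. Hence some $r\in\{1,1+\frac1n,\dots,2-\frac1n\}$ satisfies
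\[
\Omega(r+1/n)\le2\Omega(r).
\]
Let $t_0$ be the power of two in $(\frac1{6n},\frac1{3n}]$. For $0\le j\le n$, put $t_j=2^{-j}t_0$ and $\Gamma_j(y)=\int\Gamma(y+t_j\xi)\psi(\xi)\,d\xi$. Define
\[
\Lambda=\max_{0\le j\le n}\ \max_{|y|\le r+t_0}t_j|\nabla\Gamma_j(y)|.
\]
Let $|y|\le r$. Then $|\Gamma(y)-\Gamma_n(y)|\le t_n\le\delta_1/8$. By Fubini's theorem,
\[
\int\Gamma_j(y+t_{j+1}\xi)\psi(\xi)\,d\xi=\int\Gamma_{j+1}(y+t_j\xi)\psi(\xi)\,d\xi.
\]
The left side is within $\Lambda/2$ of $\Gamma_j(y)$, and the right side is within $2\Lambda$ of $\Gamma_{j+1}(y)$. Summing over $j$ gives $|\Gamma-\Gamma_0|\le\delta_1/8+5n\Lambda/2$ on $B_k(r)$. Also $\osc_{B_k(r)}\Gamma_0\le4\Lambda/t_0\le24n\Lambda$. Therefore
\[
\Omega(r)\le\delta_1/4+29n\Lambda.
\]
Since $\Omega(r)\ge\delta_1$, it follows that $\Lambda\ge\Omega(r)/(40n)$.

Let $y$ and $t=t_j$ attain $\Lambda$. Then $t\ge2^{-n}/(6n)\ge8^{-n}$. The ball $y+2tB_k$ lies in $B_k(r+1/n)$, so the oscillation of $\Gamma$ on it is at most $2\Omega(r)$. Finally, $t_j\nabla\Gamma_j(y)=-\int\Gamma(y+t_j\xi)\nabla\psi(\xi)\,d\xi$ and $2/K=1/(80n)$.
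\end{proof}

\section{Proof of Proposition \ref{prop:fine}}\label{ap:fine}
\begin{proof}
\emph{The link.} Cover $B_k(1-\lambda/20)$ by the cubes that meet it in a grid of side $h=c\varepsilon^{1/s}$. Since $\lambda\ge\delta^{1/s}/(4m)$ and $\varepsilon\le\delta$, these cubes lie in $B_k$ if $c$ is small. On each cube use tensor product Lagrange interpolation with $m$ equispaced nodes in each direction. This operator has norm at most $C$ and reproduces Taylor polynomials of degree $m-1$. Its error on $G$ is thus at most $Ch^s$ plus $C$ times the largest error at a node. Estimate all nodal values to accuracy $c\varepsilon$ as in Appendix \ref{ap:probe}. Then \eqref{eq:link} holds with probability at least $1-p/4$. As $\varepsilon\ge c\delta L^{-3/2}$, the cost is at most
\begin{equation}\label{eq:linkcost}
CL\varepsilon^{-k/s}(1+\sigma^2\varepsilon^{-2})\le CL^{2k+4}\delta^{-k/s}(1+\sigma^2\delta^{-2}).
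\end{equation}
In Step 3 we use Lemma \ref{lem:probe} with $p'=p/(4J)$. It suffices to prove the error bound when \eqref{eq:link} holds and all these calls succeed.

\emph{The steps are well defined.} Assume \eqref{eq:inv}, so that $\norm{\wh M}\le6\theta$. For a candidate $(y,t)$, put $\Delta=1-|y|$. Then $\Delta\ge t\sqrt\lambda/10\ge100\theta t$, and hence
\[
y+2tTB_k\subset B_k(1-0.9\Delta)\subset B_k(1-\lambda/20).
\]
So \eqref{eq:link} applies on this set. The function $\xi\mapsto G(y+tT\xi)$ is bounded by $1$ and is $1$-Lipschitz on $B_k(2)$. For small $c_5$, a Riemann sum and a maximum and minimum of the values of $\wh G$ over a mesh of width $c\varepsilon$ therefore give $\wh D$ and $\wh\omega$ with errors at most $\varepsilon$. The first point $(u',z)$ in \eqref{eq:Y2} has $|u'|\le1-\Delta+10\theta t\le1-0.9\Delta$. If $\beta\le0.3$, then
\[
|u'|^2+|z|^2\le1-0.9\Delta+10\beta^2\Delta\le1.
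\]
Both queries in \eqref{eq:Y2} are thus allowed.

\emph{One update.} Let $(y,t)$ be a witness and $\Lambda=|\wh D|$. By \eqref{eq:witness},
\begin{equation}\label{eq:Lambda}
\Lambda\ge\delta_1/K,\qquad\varepsilon\le\kappa\Lambda/4,\qquad\omega(y,t)\le2K\Lambda.
\end{equation}
By \eqref{eq:graph}, the expression \eqref{eq:Y2} equals $G(y+tT(\xi+\beta F\zeta))-G(y+tT\xi)$. Since $\E|F\zeta|^2\le k/(d-k)$, we get $\E Y^2\le C(\theta^2/d+\sigma^2)$. Lemma \ref{lem:probe} therefore applies with
\[
\phi(v)=\int G(y+tT(\xi+\beta Fv))\psi(\xi)\,d\xi,\qquad
\nabla\phi(v)=\beta F^TD(y+\beta tTFv,t).
\]
Because $\int\nabla\psi=0$, for $|h|\le1$ we have
\[
D(y+tTh,t)=-\int_{B_k(2)}\big(G(y+tT\xi)-G(y)\big)\nabla\psi(\xi-h)\,d\xi.
\]
It follows that $|D(y+tTh,t)-D(y,t)|\le C|h|\,\omega(y,t)$. So $\E\nabla\phi(\zeta')=\beta F^T\bar D$ for a vector $\bar D$ with
\[
|\bar D-\wh D|\le2C\beta K\Lambda+\varepsilon\le\kappa\Lambda/2,
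\]
if $c_4$ is small. The error of $\wh v$ is at most $\tau\le\kappa\beta\Lambda/2$. Dividing by $\beta\Lambda$ gives $|\wh w-F^Te|\le\kappa$.

Now $(T')^{-1}=(I+ee^T)T^{-1}$, so the new matrix $F$ is
\[
F'=(I+ee^T)(F-e\wh w^T)=(I-ee^T)F+2e(F^Te-\wh w)^T.
\]
The two summands have orthogonal ranges. Thus $\norm{F'}^2\le\norm F^2+4\kappa^2$, and clearly $\norm{T'}\le\norm T$. Initially $\norm F\le1/2$, and $4\kappa^2J=4/9$. By induction, \eqref{eq:inv} holds throughout Step 3.

\emph{Termination.} Let $Q=\norm{T^{-1}}_F^2$. An update changes it to $Q'=Q+3|T^{-T}e|^2$. The second formula in \eqref{eq:D} gives $|T^{-T}D(y,t)|\le2$. With \eqref{eq:Lambda}, we find
\[
|T^{-T}e|\le\frac{2+\varepsilon\sqrt Q}\Lambda\le\frac{2K}{\delta_1}+\frac\kappa4\sqrt Q,
\qquad Q'\le(1+\kappa^2)Q+\frac{24K^2}{\delta_1^2}.
\]
Initially $Q\le C\delta^{-2}$. Also $K\le C/\delta$ and $(1+\kappa^2)^J\le2$. After $J$ updates we would therefore have $Q\le CJ\delta^{-4}$, with $C$ independent of $C_2$. But each update halves $\det T$, so we would also have $Q\ge|\det T|^{-2/k}\ge4^{J/k}$. These bounds are incompatible if $C_2$ is large. Hence Step 3 stops because no witness exists.

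\emph{The error at termination.} Let $(u,z)\in B_d(1-\lambda)$ and $y_0=u+\wh Mz$. Let $\rho\le1$ be the power of two with $\rho/2<\sqrt{1-|u|^2}\le\rho$. Then $\rho\ge\max\{|z|,\sqrt\lambda\}$ and $1-|u|\ge\rho^2/8$. Since $\theta\le\rho/1000$, every $y\in y_0+2\rho TB_k$ satisfies
\begin{equation}\label{eq:depth}
1-|y|\ge\rho^2/8-14\theta\rho\ge\rho^2/10.
\end{equation}
The function $\Gamma(v)=G(y_0+\rho Tv)$ is therefore defined and $1$-Lipschitz on $B_k(2)$. By \eqref{eq:graph}, $f_0(u,z)=\Gamma(Fz/\rho)$, where $|Fz/\rho|\le1$.

Suppose that $|f_0(u,z)-G(y_0)|\ge\delta_1$. Then Lemma \ref{lem:slope} applies to $\Gamma$ and gives a pair $(v,t')$. For $y_*=y_0+\rho Tv$ and $t=\rho t'$, its conclusion reads
\[
|D(y_*,t)|\ge\frac2K\max\{\delta_1,\omega(y_*,t)\}.
\]
Round the coordinates of $y_*$ towards zero to get $y\in c_5\varepsilon\mathbb Z^k$. By \eqref{eq:depth}, $(y,t)$ is a candidate. Both $D$ and $\omega$ are $C$-Lipschitz in $y$. For small $c_5$, the values $\wh D$ and $\wh\omega$ at $(y,t)$ are thus within $2\varepsilon$ of $D(y_*,t)$ and $\omega(y_*,t)$. Since $4\varepsilon\le\delta_1/K$, the pair $(y,t)$ is a witness, which is a contradiction. So $|f_0(u,z)-G(y_0)|<\delta_1$. By \eqref{eq:depth} and \eqref{eq:link}, also $|G(y_0)-\wh G(y_0)|\le\delta_1$. This proves the error bound.

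\emph{The number of queries.} In Step 3 we have $\tau\ge c\delta L^{-3}$ and $\theta^2\le2\delta^2+2\sigma^2d$. Its total cost is therefore at most
\[
CJL\Big(1+L^6\,\frac{d\theta^2+\sigma^2d^2}{\delta^2}\Big)\le CL^8\Big(d+\frac{\sigma^2d^2}{\delta^2}\Big).
\]
Adding \eqref{eq:linkcost} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
\begin{proof}
The conclusions of Propositions \ref{prop:coarse} and \ref{prop:fine} both hold with probability at least $1-p$. Let $x\in B_d$ and $1\le j\le m$. The point $(1-j\lambda_0)x/(1+\beps)$ lies in $B_d(1-\lambda)$, so
\[
|f((1-j\lambda_0)x)-\wh G((1-j\lambda_0)\wh Ax)|\le2\delta_1.
\]
Apply \eqref{eq:diff} with $y=Ax$ and $h=-\lambda_0Ax$. Since $\sum_j|w_j|<2^m$,
\[
|f(x)-\wh f(x)|\le\lambda_0^s+2^{m+1}\delta_1\le\delta.
\]
By \eqref{eq:par}, we have $\sigma^2/\theta^2\le C\sigma^2/(\beps+\delta^{1/s})+1/d$. The two query bounds therefore add up to the stated one. They hold on every run, because all sample sizes are set in advance and Step 3 makes at most $J$ updates.

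Lemma \ref{lem:probe}, the greedy selection and the interpolation take time polynomial in $d$ and the number of queries. Each search for a witness examines at most $CL\varepsilon^{-k}$ candidates, at a cost of $C\varepsilon^{-k}$ operations each. This gives the bound on the running time.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

Put $n=d-k+1$, and write $x=(x',x'')\in\R^{k-1}\times\R^n$. The hypotheses allow us to assume that $n\ge d/2$ and that $n$ exceeds any given constant. We may also assume that a scheme makes exactly $N$ queries $X_1,\dots,X_N$.

\medskip
\paragraph{\bf Test functions.} For $0<\ell\le2$, the functions $\ell^s\cos(t/\ell)$ and $\ell^s\sin(t/\ell)$ have $\norm\cdot_s$ at most $C$. Let $\varphi_0(t)=c_*\ell_0^s\cos(t/\ell_0)$, where $\ell_0=2/\sqrt d$ if $s<2$ and $\ell_0=2$ otherwise. We take the constant $c_*$ so small that $\sum_{i<k}\varphi_0(y_i)$ and all the functions $c_*\ell^s\sin(t/\ell)$ have norm at most $1/3$. From $\sin^2t\ge t^2-t^4/3$, $\E\zeta_1^2=1/d$ and $\E\zeta_1^4\le3/d^2$, we get
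\[
\E\varphi_0'(\zeta_1)^2\ge\frac{3c_*^2\ell_0^{2s-4}}{4d}\ge c\,d^{-\min\{1,s-1\}}.
\]
For $k\ge2$ this is at least $2\alpha$, by hypothesis.

Let $a\in\Sph^{n-1}$ and $Ax=(x',\ip a{x''})$. Consider links of the form
\begin{equation}\label{eq:test}
g(y)=\sum_{i<k}\varphi_0(y_i)+\varphi(y_k)+\pi(y),
\end{equation}
where $\norm\varphi_s,\norm\pi_s\le1/3$, $\E\varphi'(\zeta_1)^2\ge2\alpha$, and $\pi(y)=0$ for $y_k\le1/2$. Then $g(Ax)$ belongs to $\cF$. Indeed, for $\pi=0$ the matrix $\E[\nabla g(A\zeta)\nabla g(A\zeta)^T]$ is diagonal, because $\varphi_0'$ is odd, and its diagonal entries are at least $2\alpha$. Adding $\pi$ lowers the left side of \eqref{eq:alpha} by at most $\Prob(\zeta_1>1/2)\le e^{-d/8}\le\alpha$.

Fix a smooth function $\pi_0$ supported in $B_k$, with $0\le\pi_0\le1=\pi_0(0)$. The \emph{bump at $y_0$} is $\pi(y)=3\delta\,\pi_0((y-y_0)/h)$, where $h=C\delta^{1/s}$. For large $C$ we have $\norm\pi_s\le1/3$ and $h\ge\delta$. Since $\delta\le c$, the width $h$ is as small as we wish.

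\medskip
\paragraph{\bf A testing inequality.} Suppose that $f,\tilde f\in\cF$ and $\norm{f-\tilde f}_\infty>2\delta$. For a successful scheme, the laws of the transcript under $f$ and $\tilde f$ have total variation distance at least $1/3$. Here the transcript includes the internal randomness. By the chain rule, their Kullback--Leibler divergence is $(2\sigma^2)^{-1}\E_f\sum_i(f-\tilde f)^2(X_i)$. Pinsker's inequality gives
\begin{equation}\label{eq:testing}
\E_f\sum_{i=1}^N(f-\tilde f)^2(X_i)\ge\frac49\sigma^2.
\end{equation}

\medskip
\paragraph{\bf A Gaussian prior.} For $b\in\R^n$, let $f_b(x)=\sum_{i<k}\varphi_0(x_i)+\ip b{x''}$ and $a=b/|b|$. Draw $b\sim\mathcal N(0,\mu^2I/n)$, where $\sqrt{8\alpha}\le\mu\le1/12$. Call $b$ \emph{typical} if $\mu/2\le|b|\le2\mu$. By Chebyshev's inequality, this has probability at least $3/4$. For typical $b$, the function $f_b$ is of the form \eqref{eq:test} with $\varphi(t)=|b|t$.

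\begin{lemma}\label{lem:posterior}
Let $0<\chi\le1/30$ and $N\le\sigma^2n^2/(30\mu\chi)^2$. Run any scheme with $N$ queries on $f_b$. Let $W\subset\R^n$ be a subspace of dimension at most $k$ determined by the transcript. Then
\[
\Prob\big(b\text{ is typical and }\dist(a,W)\le\chi\big)\le e^{-n/20}.
\]
\end{lemma}

\begin{proof}
The rule for choosing queries does not involve $b$. Given the transcript, $b$ is therefore Gaussian with precision matrix $n\mu^{-2}I+\sigma^{-2}\sum_iX_i''(X_i'')^T$. The trace of this matrix is at most $n^2/\mu^2+4N/\sigma^2\le5n^2/(30\mu\chi)^2$. So at least $n/2$ eigenvalues of the posterior covariance are at least $\nu^2=90\mu^2\chi^2/n$. Intersect the span of the corresponding eigenvectors with $W^\perp$. This gives a subspace of dimension at least $n/2-k\ge n/4$.

The projection $b_1$ of $b$ onto this subspace is conditionally Gaussian with covariance at least $\nu^2I$. Whatever its mean, the conditional expectation of $\exp(-|b_1|^2/(2\nu^2))$ is at most $2^{-n/8}$. On the event in question, $|b_1|^2\le4\mu^2\chi^2=2n\nu^2/45$. By Markov's inequality, its probability is at most $e^{n/45}2^{-n/8}\le e^{-n/20}$.
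\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider a successful scheme. It suffices to show that $N$ is at least $c\sigma^2$ times each term of \eqref{eq:rate}.

\emph{The first term.} Take $\mu=1/12$. Let $\wh b$ be the vector of least norm with $\norm{\wh f-f_{\wh b}}_\infty\le\delta$, or $0$ if there is none. If $b$ is typical and the scheme succeeds on $f_b$, then $|b-\wh b|\le2\delta$, and hence $\dist(a,\spn\wh b)\le48\delta$. This happens with probability at least $1/2$. Lemma \ref{lem:posterior} with $\chi=48\delta$ forces $N\ge c\sigma^2d^2/\delta^2$.

\emph{The second term.} Take $\mu=\sqrt{8\alpha}$ and $\chi^2=2(h+\beps)$. Then $\chi\le1/30$ by the hypotheses on $\delta$ and $\beps$. Suppose that $N\le\sigma^2n^2/(30\mu\chi)^2$. For typical $b$, obtain $\tilde f_b\in\cF$ by adding the bump at $(0,\dots,0,1)$ to the link of $f_b$. The two functions differ by $3\delta$ at $(0,a)\in B_d$. If they differ at $X_i$, then $\ip a{X_i''}\ge1-h$, and so
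\[
\dist(a,\spn X_i'')^2\le1-\Big(\frac{1-h}{1+\beps}\Big)^2\le\chi^2.
\]
Integrate \eqref{eq:testing} over typical $b$, and apply Lemma \ref{lem:posterior} with $W=\spn X_i''$ for each $i$. Since $\delta\le\chi$, we get
\[
\frac{\sigma^2}3\le9\delta^2Ne^{-n/20}\le\frac{\sigma^2n^2}\alpha e^{-n/20}.
\]
This is false for $d\ge C\log(2/\alpha)$. Hence $N\ge c\sigma^2d^2/(\alpha(\beps+\delta^{1/s}))$.

\emph{The third term.} Let $\varphi(t)=\tau\sin(t/\ell)$, where $\ell=(8\alpha/c_*^2)^{1/(2s-2)}\le1$ and $\tau=c_*\ell^s$. The law of $\zeta_1$ is symmetric and unimodal, so it is a mixture of uniform laws on centered intervals. Thus $\E\cos(2\zeta_1/\ell)\ge\inf_t(\sin t)/t\ge-1/2$, and
\[
\E\varphi'(\zeta_1)^2\ge c_*^2\ell^{2s-2}/4=2\alpha.
\]
Let $a$ be uniform on $\Sph^{n-1}$. Let $P_a$ be the law of the transcript for the function \eqref{eq:test} with this $\varphi$ and $\pi=0$. Let $P_0$ be its law for $\varphi=\pi=0$, which does not depend on $a$. The two functions differ by at most $\tau$. Conditioning successively on the answers therefore gives
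\[
\E_{P_0}(dP_a/dP_0)^2\le\exp(N\tau^2/\sigma^2).
\]
Suppose that $N\le\sigma^2n/(64\tau^2)$. Under $P_0$ the queries are independent of $a$. Since $|X_i''|\le2$, the event $\ip a{X_i''}\ge1/2$ then has probability at most $e^{-n/32}$, by \eqref{eq:cap}. By the Cauchy--Schwarz inequality, its probability under $P_a$, averaged over $a$, is at most $(e^{n/64}e^{-n/32})^{1/2}=e^{-n/128}$. Now add the bump at $(0,\dots,0,1)$, and average \eqref{eq:testing} over $a$. This gives
\begin{equation}\label{eq:third}
\tfrac49\sigma^2\le9\delta^2Ne^{-n/128}.
\end{equation}
The right side is at most $\sigma^2n\tau^{-2}e^{-n/128}$, and $\tau^2$ is a constant multiple of $\alpha^{s/(s-1)}$. So \eqref{eq:third} is false for $d\ge C\log(2/\alpha)$. Hence $N\ge c\sigma^2d\,\alpha^{-s/(s-1)}$.

\emph{The fourth term.} Fix $b$ with $|b|=1/12$. The set $\{y\in B_k:y_k\ge1/2\}$ contains at least $ch^{-k}$ disjoint balls of radius $h$. Apply \eqref{eq:testing} to $f_b$ and its perturbation by the bump at the center of each ball, and sum. Each query meets at most one bump, so $9\delta^2N\ge c\sigma^2h^{-k}$. Hence $N\ge c\sigma^2\delta^{-2-k/s}$.
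\end{proof}

\begin{proof}[Proof of Remark \ref{rem:s1}]
Repeat the argument for the third term with $k=s=1$. Now $\E\varphi'(\zeta_1)^2\ge c_*^2/4\ge2\alpha$ for every $\ell\in(0,1]$. Given $N$, choose $\ell$ so small that $N\le\sigma^2n/(64\tau^2)$. Then \eqref{eq:third}, with $n=d$, is the claimed bound.
\end{proof}

\section{Proof of Proposition \ref{prop:nonadaptive}}\label{ap:nonadaptive}
\begin{proof}
We keep the notation of Appendix \ref{ap:lower}, with $\mu=\sqrt{8\alpha}$. Fix a function $\pi$ of $y_k$ alone that is admissible in \eqref{eq:test} and has $\pi'\ge c$ on $[5/8,7/8]$. Put $\tilde f_b(x)=f_b(x)+\pi(\ip a{x''})$. For typical $b$ this function is in $\cF$.

Let $\Delta$ be the distance from $\bar a=(0,a)$ to the row space of $\wh A$. Choose a unit vector $v\in\ker\wh A$ with $\ip v{\bar a}=\Delta$. The output takes the same value at the two points $\frac34\bar a\pm\frac18v$ of $B_d$. Since $\varphi_0$ is even, the values of $\tilde f_b$ at these points differ by at least $c\Delta/4$. Success on $\tilde f_b$ therefore implies $\Delta\le\chi$, where $\chi=C\delta\le1/30$. Let $W$ be the projection of the row space of $\wh A$ onto the last $n$ coordinates, so that $\dist(a,W)\le\Delta$. When the answers come from $\tilde f_b$, the event in Lemma \ref{lem:posterior} thus has probability at least $1/2$. This event depends only on $b$ and the transcript of the first $N$ queries.

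Suppose that $N\le\sigma^2n^2/(30\mu\chi)^2$. The first $N$ query locations are independent of $b$. By \eqref{eq:cap}, each of them satisfies $\ip a{X_i''}>1/2$ with probability at most $e^{-n/32}$. The joint laws of $b$ and this transcript under $f_b$ and under $\tilde f_b$ therefore have divergence at most
\[
\frac N{2\sigma^2}e^{-n/32}\le\frac{Cn^2}{\alpha\delta^2}e^{-n/32}\le\frac1{50},
\]
since $d\ge C\log(2/(\alpha\delta))$. By Pinsker's inequality, the event has probability at least $2/5$ under $f_b$. This contradicts Lemma \ref{lem:posterior}. Hence $N>\sigma^2n^2/(30\mu\chi)^2\ge c\sigma^2d^2/(\alpha\delta^2)$.
\end{proof}

\end{document}
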